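\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Limits of Estimation in Self-excited Threshold Poisson Autoregression with a Large Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large the threshold $r$ of a self-excited threshold Poisson autoregression can be before estimation becomes impossible. The coefficients and the initial intensity are fixed, the usual stability conditions hold, the regimes differ in an autoregressive coefficient, and $r$ tends to infinity. The number of observations needed to recover $r$ exactly is $e^{(\gamma+o(1))r}$ for a stable lower regime, with $\gamma$ explicit, of order $r^{3/2}$ for a critical one, and of order $r$ for an explosive one. The lower bounds hold for all estimators, even with known coefficients. They are attained by maximum likelihood with unknown coefficients and an unrestricted threshold. The limiting minimax probability of recovery is found in the critical case, and in the explosive case under an irrationality condition. The optimal rate for the upper intercept is $(r/n)^{1/2}$ in the explosive case and $(r^3/n)^{1/2}$ in the critical case. Thus a critical model reveals its threshold exactly when $r=o(n^{2/3})$, but its whole parameter vector only when $r=o(n^{1/3})$.
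\end{abstract}

\section{Introduction}

The Poisson autoregression of \citet{Ferland} and \citet{Fokianos} describes a series of counts by an intensity that is linear in the previous count and the previous intensity. \citet{Wang} let the coefficients switch when the previous count exceeds an integer $r$, which gives the self-excited threshold Poisson autoregression (SETPAR). Related models were studied by \citet{Woodard} and \citet{Douc}. A notable feature of the model is that it can be ergodic although its lower regime, taken alone, is critical or explosive.

Inference for the model rests on the threshold being an integer. \citet{Wang} maximize the likelihood over thresholds up to a fixed bound $r_*$ and prove consistency. The estimated threshold is then eventually exact, and it is treated as known in their central limit theorem. They point out that $r_*$ has to cover the true threshold, but that too wide a range may leave too few observations for consistent estimation. The recent theory of \citet{Ma} for buffered and hysteretic extensions also assumes a bounded set of thresholds. Both papers find by simulation that the sample size needed to hit the threshold depends on the other parameters, and that the upper intercept is estimated poorly.

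We ask how far these results extend when the threshold grows with the sample size $n$. The answer depends on the sum $\rho_1$ of the autoregressive coefficients of the lower regime. Under Assumption (A1) below, the necessary and sufficient sample sizes have the following orders.
\begin{center}
\begin{tabular}{lccc}
 & $\rho_1<1$ & $\rho_1=1$ & $\rho_1>1$\\ \hline
Exact recovery of $r$ & $e^{(\gamma+o(1))r}$ & $r^{3/2}$ & $r$\\
Consistency for all seven parameters & not treated & $r^{3}$ & $r$
\end{tabular}
\end{center}
The first row is attained by maximum likelihood with no bound $r_*$ at all. If $\rho_1=1$, or if $\rho_1>1$ and an irrationality condition holds, this estimator attains the optimal limiting probability of recovery. The second row is attained by adding a least squares step.

The closest earlier work concerns real-valued thresholds. \citet{Chan} obtained the rate $n$ and a compound Poisson limit for a fixed threshold in a stationary autoregression. \citet{Yu} allowed the density of the threshold variable to degenerate at the threshold. \citet{Chen} treated a nearly integrated threshold variable, for which a local time takes the place of the density. We share with these papers the principle that precision is governed by the observations near the threshold. The difficulty here is to count those observations, since the threshold shapes the dynamics and neither the marginal law nor the ergodic theorem is uniform in $r$. We know of no earlier lower bound or growing-threshold theory for the SETPAR model. Several of our tools are classical: Poisson approximation through conditional probabilities \citep{Freedman}, martingale Hellinger bounds for maximum likelihood \citep{Geer}, the two-point method \citep{Tsybakov}, Lindeberg's replacement method, and the fact that a map with two linear branches through the origin is a rotation on the logarithmic scale.

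Section~\ref{sec:model} introduces the model and finds the probability that the threshold value is observed. Section~\ref{sec:est} gives the lower bounds and the estimators that attain them. Section~\ref{sec:ex} contains examples and Section~\ref{sec:disc} lists open questions. All proofs are in the Appendix.

\section{The model and its properties}\label{sec:model}

\begin{definition}
Let $\la_1>0$ be a constant and $\mathcal F_t=\sigma\{Y_1,\dots,Y_t\}$. The counts $\{Y_t,t\ge1\}$ follow the SETPAR model with threshold $r\in\{0,1,\dots\}$ and coefficients $\vartheta=(d_1,a_1,b_1,d_2,a_2,b_2)$ if $Y_t$ given $\mathcal F_{t-1}$ is Poisson with mean $\la_t$, where
\begin{equation}\label{model}
\la_{t+1}=\begin{cases}d_1+a_1\la_t+b_1Y_t,&Y_t\le r,\\ d_2+a_2\la_t+b_2Y_t,&Y_t>r.\end{cases}
\end{equation}
\end{definition}

Write $\rho_i=a_i+b_i$, and $\pr_r$ for the law of the process. We use the following assumption throughout.

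\medskip\noindent{\sc Assumption:}
\begin{itemize}
\item[(A1)] The vector $\vartheta$ is an interior point of a compact set
\[\mathcal D\subset\{\vartheta\in(0,\infty)^6:\ a_1<1,\ a_2+b_2<1\},\]
and $(a_1,b_1)\ne(a_2,b_2)$. Limits are taken along a sequence of pairs $(n,r)$ with $r\to\infty$, while $\vartheta$ and $\la_1$ stay fixed.
\end{itemize}
The two inequalities are the stability conditions of \citet{Wang}. Their further restriction $b_1<1$ is not needed. The condition $(a_1,b_1)\ne(a_2,b_2)$ is automatic if $\rho_1\ge1$.

Each type of lower regime has its own constant. If $\rho_1<1$, let $s_*$ be the positive root of $e^{b_1s}=1+(1-a_1)s$, and put
\[\gamma=\log(1+s_*).\]
If $\rho_1>1$, put
\[L=\log(\rho_1/\rho_2),\qquad \alpha=(\log\rho_1)/L.\]
If $\rho_1=1$, the constant comes from a Gaussian random walk.

\begin{lemma}\label{lem:kappa}
Let $0<b<1$, and let $\xi_1,\xi_2,\dots$ be independent with the standard normal density $\varphi$. Set $X_1=x$, $X_{t+1}=X_t+b\xi_t$ and $T=\min\{t:X_t+\xi_t>0\}$. Then $u(x)=\E\sum_{t\le T}\varphi(X_t)$ has a finite limit $\kappa(b)\ge(2/\pi)^{1/2}$ as $x\to-\infty$.
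\end{lemma}

\begin{definition}\label{def:index}
The sequence $(n,r)$ has index $\tau\in[0,\infty]$ in the following cases.
\begin{enumerate}
\item $\rho_1<1$, and either $\tau=0$ and $\limsup r^{-1}\log n<\gamma$, or $\tau=\infty$ and $\liminf r^{-1}\log n>\gamma$.
\item $\rho_1=1$ and $\displaystyle\frac{d_1\kappa(b_1)}{1-\rho_2}\,\frac{n}{r^{3/2}}\to\tau$.
\item $\rho_1>1$ and $n/(Lr)\to\tau$, where $\alpha$ is irrational or $\tau\in\{0,\infty\}$.
\end{enumerate}
\end{definition}

Let $H(n,r)=\pr_r(Y_t=r\text{ for some }t<n)$.

\begin{theorem}\label{thm:hit}
Under (A1), if $(n,r)$ has index $\tau$, then $H(n,r)\to1-e^{-\tau}$.
\end{theorem}

The three cases arise differently. A stable lower regime reaches $r$ only by a large deviation. A critical one crosses $r$ about once in $(1-\rho_2)r/d_1$ steps, and each approach hits $r$ with probability of order $r^{-1/2}$. An explosive one crosses $r$ at bounded intervals, but its counts are spread over a range of order $r$.

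\section{Lower bounds for parameter estimation}\label{sec:est}

For a candidate $(r',\vartheta')$, let $\tilde\la_t(r',\vartheta')$ be computed from Eq~\eqref{model} with an arbitrary fixed initial value $\tilde\la_1>0$. The log-likelihood is
\[\tilde\ell(r',\vartheta')=\sum_{t=1}^n\{Y_t\log\tilde\la_t(r',\vartheta')-\tilde\la_t(r',\vartheta')\}.\]
Let $\hat r$ be the smallest maximizer of $\max_{\vartheta'\in\mathcal D}\tilde\ell(r',\vartheta')$ over all integers $r'\ge0$. We compare it with the minimax probability of recovery
\[S(n,r)=\sup_{\bar r}\ \min_{r/2\le j\le r}\pr_j(\bar r=j).\]
The supremum is over all estimators based on $Y_1,\dots,Y_n$. They may be randomized and may use the true $\vartheta$ and $\la_1$.

\begin{theorem}\label{thm:threshold}
Under (A1), if $(n,r)$ has index $\tau$, then
\[S(n,r)\to1-e^{-\tau}\qquad\text{and}\qquad\pr_r(\hat r=r)\to1-e^{-\tau}.\]
If $0<\tau<\infty$, then also $\pr_r(r-\hat r\ge k)\to e^{-k\tau}$ for $k=0,1,\dots$.
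\end{theorem}

We turn to the coefficients, assuming $\rho_1\ge1$. Let $\vartheta_h$ be obtained from $\vartheta$ by replacing $d_2$ with $d_2+h$ and, if $\rho_1=1$, also $b_2$ with $b_2-h/r$. Here $|h|\le h_0$, where $h_0>0$ is small enough that $\vartheta_h\in\mathcal D$. Write $\pr_{r,h}$ for the corresponding law, and put
\[v=\begin{cases}\min\{1,(r^3/n)^{1/2}\},&\rho_1=1,\\ \min\{1,(r/n)^{1/2}\},&\rho_1>1.\end{cases}\]
Let $\check\vartheta$ minimize $\sum_{t\le n}\{Y_t-\tilde\la_t(\hat r,\vartheta')\}^2$ over $\vartheta'\in\mathcal D$.

\begin{theorem}\label{thm:coef}
Assume (A1) and $\rho_1\ge1$.
\begin{enumerate}
\item There is $c>0$ such that, for large $r$, every estimator $\bar d$, even one that uses the true threshold, satisfies
\[\sup_{|h|\le h_0}\pr_{r,h}\{|\bar d-(d_2+h)|\ge cv\}\ge1/4.\]
\item Under $\pr_{r,h}$ we have $\check\vartheta-\vartheta_h=O_p(v)$, uniformly in $|h|\le h_0$.
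\end{enumerate}
\end{theorem}

The two theorems together give the range in which the whole parameter vector can be estimated.

\begin{corollary}
Assume (A1), and let $k=3$ if $\rho_1=1$ and $k=1$ if $\rho_1>1$. If $n/r^k\to\infty$, then $(\hat r,\check\vartheta)-(r,\vartheta_h)\to0$ in probability, uniformly in $|h|\le h_0$. If $n=O(r^k)$, no estimator has this property.
\end{corollary}

\begin{remark}
The exponent $3$ is made of three factors of $r$. A critical process is in the upper regime for a fraction of order $1/r$ of the time. Each such observation has variance of order $r$. Finally, these observations have relative spread $r^{-1/2}$, so the intercept is nearly confounded with the slope.
\end{remark}

\section{Examples}\label{sec:ex}

We evaluate the constants at the coefficients simulated by \citet{Wang}. The figures describe large thresholds and are not approximations for the small thresholds used there.

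Their first set is $\vartheta=(0.5,0.7,0.2,0.3,0.4,0.5)$. Here $\rho_1=0.9$ and $\gamma\approx1.57$, so thresholds can be recovered up to about $0.64\log n$.

Raising $b_1$ to $0.3$ makes the lower regime critical. A threshold $r=\lfloor n^{1/2}\rfloor$ is then found exactly with probability tending to one. Yet no estimator of the upper intercept is uniformly consistent over the family $\vartheta_h$.

Their second set has $\rho_1=1.5$ and $\rho_2=0.3$, so that $\alpha=\log1.5/\log5$ is irrational. The optimal probability of recovery is $1-\exp\{-n/(r\log5)\}+o(1)$. It reaches $0.95$ at $n\approx4.8\,r$.

\section{Discussion}\label{sec:disc}

Some cases remain open. For $\rho_1<1$ we have found only the exponential order of the sample size. For $\rho_1>1$ with rational $\alpha$ we have the order $r$, but not the probability of recovery when $n/r$ has a finite positive limit. The initial intensity is fixed throughout; under a stationary start its law would depend on $r$, and the lower bounds would need a further argument. Lastly, we have not shown that the maximum likelihood estimator of the coefficients attains the rate in Theorem~\ref{thm:coef}.

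\section{Appendix}

Below, $C$ and $c$ are positive constants and $\rho$ is a constant in $(0,1)$. They may change between lines but do not depend on $n$ or $r$. We take $r$ large and put $\ep=r^{-1/2}$. Conditioning on $\mathcal F_{t-1}$ is denoted by $\E_t$ and $\pr_t$. The Poisson mass function is $p(y\mid\la)$, and $\bar p(\la)=\sum_{y>r}p(y\mid\la)$. A time with $Y_t>r$ is an \emph{exceedance}. The \emph{linear chain} is the process that always uses the lower regime.

For $\rho_1\ge1$ the proofs use $d_2$ only through its upper and lower bounds, and for $\rho_1=1$ they use $b_2$ only through its limit. They therefore apply to any sequence $\vartheta_h$.

Since $\la\{1-\bar p(\la)\}=\sum_{y\le r+1}yp(y\mid\la)\le r+1$, we have
\begin{equation}\label{drift}
\E_t\la_{t+1}\le\rho_2\la_t+Cr .
\end{equation}
Call initial values \emph{moderate} if they lie in $[1/K,Kr]$ for a fixed but arbitrary $K$. We use the following \emph{block principle}. Suppose that a property of $m<n$ consecutive observations has probability tending to one from every sequence of moderate initial values. Cut $\{1,\dots,n-1\}$ into $\lfloor(n-1)/m\rfloor$ blocks of length $m$. By Eq~\eqref{drift} and Markov's inequality, the expected fraction of blocks without the property tends to zero. Hence, with probability tending to one, at least half of the blocks have it.

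Let $\mathcal G$ be the event that $|Y_t-\la_t|\le(\la_t\vee r)^{1/2}\log r$ for all $t\le r^3$. Chernoff's bound gives $\pr(\mathcal G^c)\le e^{-c\log^2r}$ for every initial value. Finally, put
\[A_n=\sum_{t<n}p(r\mid\la_t).\]

\subsection{Proofs of Lemma~\ref{lem:kappa} and Theorem~\ref{thm:hit}}

We begin with a standard lemma and then treat the three cases in turn.

\begin{lemma}\label{lem:comp}
Let $B_t\in\mathcal F_t$, $t<n$, and $q_t=\pr_t(B_t)$. The probability that no $B_t$ occurs and $\sum q_t\ge a$ is at most $e^{-a}$. If $q_t\le C\ep$ and $\sum q_t\to a\in[0,\infty]$ in probability, then $\pr(\text{no $B_t$ occurs})\to e^{-a}$.
\end{lemma}

\begin{proof}
The product of the factors $1_{B_t^c}e^{q_t}$ is a supermartingale. This gives the first claim and the case $a=\infty$. For $a<\infty$, stop the mean-one martingale $\prod1_{B_t^c}/(1-q_t)$ when $\sum q_t$ exceeds $a+1$. It is bounded, and its final value is $e^a1\{\text{no $B_t$ occurs}\}+o_p(1)$.
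\end{proof}

\subsubsection*{The stable lower regime}

Put $\psi(s)=a_1s+e^{b_1s}-1$. For the linear chain and all real $s$,
\begin{equation}\label{mgf}
\E e^{s\la_{t+1}}=e^{sd_1}\E e^{\psi(s)\la_t}.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\rho_1<1$.
\begin{enumerate}
\item For $0<s<s_*$ we have $H(n,r)\le C_sn(1+s)^{-r}$.
\item Let $\eta>0$, and let $x$ be close enough to $1/(1+s_*)$. From moderate initial values, with probability tending to one, each of the values $r$ and $r+1$ is observed at some time $t\le e^{(\gamma+2\eta)r}$ with $|\la_t-xr|\le r^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<s<s_*$ we have $0<\psi(s)<s$. By Eq~\eqref{mgf} and Jensen's inequality, $\E(1+s)^{Y_t}=\E e^{s\la_t}$ is bounded in $t$ for the linear chain. The model agrees with that chain up to its first count of at least $r$. This proves part 1.

For part 2, put $\chi=e^{b_1s_*}$ and $\mu=a_1+b_1\chi=\psi'(s_*)>1$. Then
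\[\chi<1+s_*,\qquad \chi\log\chi-\chi+1=s_*(\mu-1).\]
Take $x<1/\chi$, $k=\lceil\log r/\log\mu\rceil$ and $x_j=xr\mu^{j-k}$. Start at a time $t$ with $\la_t\le K'$, and consider the path $Y_{t+j}=\lfloor\chi x_j\rfloor$, $0\le j<k$. It stays in the lower regime. Since $a_1<1$, it gives $\la_{t+j}=x_j+O(1)$ for $j\le k$. By Stirling's formula its probability is at least
\[\exp\Big\{-s_*(\mu-1)\sum_{j<k}x_j-O(\log^2r)\Big\}\ge\exp\{-s_*xr-o(r)\}.\]
The next count takes each of the values $r$ and $r+1$ with probability $\exp\{-r(x-1-\log x)+o(r)\}$. The total exponent $(1+s_*)x-1-\log x$ equals $\gamma$ at $x=1/(1+s_*)$. For nearby $x$, each of the two complete paths thus has probability at least $e^{-(\gamma+\eta)r}$.

Now $\E_t\la_{t+1}\le C+\max(\rho_1,\rho_2)\la_t+C\la_t^{1/2}\le\rho\la_t+C$, so $\E\la_t\le C$ for $t\ge r$. With probability at least $1-C/K'$, at least half of the times $r,2r,\dots$ before $e^{(\gamma+2\eta)r}-r$ have $\la_t\le K'$. Apply the first claim of Lemma~\ref{lem:comp} to the trials started at these times, and let $K'\to\infty$.
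\end{proof}

\subsubsection*{The critical lower regime}

\begin{lemma}\label{lem:critical}
Let $\rho_1=1$, $n/r\to\infty$ and $n\le2r^2$. From moderate initial values,
\[A_n=\{1+o_p(1)\}\frac{d_1\kappa(b_1)}{1-\rho_2}\,\frac n{r^{3/2}}.\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:kappa} and \ref{lem:critical}]
\emph{Step 1: one cycle.} Let $Y$ be Poisson with mean $\la$. Put $X=\ep(\la-r)$ and $V(\la)=\min\{1,(\la/r)e^X\}$. A step of the linear chain takes $X$ to $X^\circ=X+\ep d_1+b_1\ep(Y-\la)$. The identity $yp(y\mid\la)=\la p(y-1\mid\la)$ and exponential tilting by $\ep$ and $2\ep$ give
\begin{equation}\label{tilt}
p(r\mid\la)\le C\ep V(\la)\quad(\la>0),\qquad(1+X^2)\bar p(\la)\le CV(\la)\quad(X\le1).
\end{equation}
The Poisson generating function gives
\begin{equation}\label{subm}
\E e^{X^\circ}\ge e^X+\tfrac12b_1^2V(\la).
\end{equation}
Since the Poisson law is log-concave, $Y-y$ given $Y\ge y$ is stochastically decreasing in the integer $y$. Comparison with a level just below the mean shows that, for fixed $C_0$,
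\begin{equation}\label{over}
\E\{e^{\ep(Y-y)}\mid Y\ge y\}\le C\qquad(\la\le2r,\ y\ge\la-C_0).
\end{equation}

Let $W(X)=\min(e,e^X)$. We claim that for all $\la$
\[\E\{W(X^\circ);Y\le r\}-W(X)\ge\tfrac12b_1^2V(\la)-C\bar p(\la).\]
If $\la\le r$, then $X^\circ\le\ep d_1+b_1\ep(Y-r)$, and the claim follows from Eqs~\eqref{subm} and \eqref{over}. If $\la>r$, it holds because $\bar p(\la)\ge1/3$. Let $T$ be the first exceedance. Since $\E\sum_{t\le T}\bar p(\la_t)\le1$, summation gives
\begin{equation}\label{cycle}
\E\sum_{t\le T}V(\la_t)\le C
\end{equation}
for every initial value. Hence $u_r(x)=\ep^{-1}\E\{\sum_{t\le T}p(r\mid\la_t)\mid X_1=x\}$ is bounded uniformly in $r$ and $x$.

\emph{Step 2: the constant.} Let $X_1\to x$. Over any fixed number $k$ of steps, the variables $(X_t,\ep(Y_t-\la_t))$ of the linear chain converge in law to the variables $(X_t,\xi_t)$ of Lemma~\ref{lem:kappa} with $b=b_1$. Also $\ep^{-1}p(r\mid\la)-\varphi(X)\to0$ for bounded $X$. The terms after time $k$ contribute at most $C\pr(T>k)$, and $T$ is finite for the Gaussian walk by recurrence. Thus $u_r\to u$ locally uniformly, and $u$ is bounded and continuous.

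Start the linear chain at $x<-K$, and let $T'$ be the first time with $X_t\ge-K$. By Eq~\eqref{over}, $\E e^{X_{T'\wedge t}}\le Ce^{-K}$ for all $t$. By Eq~\eqref{subm}, $\E\sum_{t<T'}V(\la_t)\le Ce^{-K}$; in particular $T'$ is finite. With Eq~\eqref{tilt} we obtain
\begin{equation}\label{entry}
\begin{gathered}
\pr(T<T')\le Ce^{-K},\qquad\pr(X_{T'}>-K/2)\le Ce^{-K/2},\\
u_r(x)=\E u_r(X_{T'})+O(e^{-K}).
\end{gathered}
\end{equation}
The same argument with $V=\min(1,e^X)$ gives Eq~\eqref{entry} for the Gaussian walk and $u$.

The overshoot of a centred non-lattice random walk with finite variance converges in law as the level tends to infinity \citep[Chapters XI and XVIII]{Feller}. So the upper and lower limits of $u$ at $-\infty$ differ by at most $Ce^{-K}$ for every $K$, and $\kappa(b)$ exists. If $x\le0$, the Gaussian walk has $X_t\le0$ for $t\le T$, and there $\varphi(X_t)\ge(2/\pi)^{1/2}\pr_t(X_t+\xi_t>0)$. Summation gives $u(x)\ge(2/\pi)^{1/2}$. This proves Lemma~\ref{lem:kappa}.

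Let $r\to\infty$ and then $K\to\infty$ in Eq~\eqref{entry}, using uniform convergence on $[-K,-K/2]$. It follows that $u_r(x_r)\to\kappa(b_1)$ whenever $x_r\to-\infty$.

\emph{Step 3: many cycles.} Let $J_n$ be the number of exceedances before time $n$. We have
\begin{equation}\label{balance}
\begin{split}
\la_{t+1}-\la_t={}&d_1+b_1(Y_t-\la_t)\\
&-\{(1-\rho_2)\la_t+(b_1-b_2)(Y_t-\la_t)+d_1-d_2\}1\{Y_t>r\}.
\end{split}
\end{equation}
On $\mathcal G$, the intensity enters $(0,r+r^{2/3}]$ within a bounded number of steps and stays there. Every later exceedance has $\la_t=r+O(r^{2/3})$ and $\la_{t+1}=\rho_2r+O(r^{2/3})$. Also $\sum_{t<n}(Y_t-\la_t)=O_p\{(nr)^{1/2}\}=o_p(n)$. Summing Eq~\eqref{balance} gives
\begin{equation}\label{J}
J_n=\{1+o_p(1)\}\frac{nd_1}{(1-\rho_2)r}.
\end{equation}
Cut time into cycles that end at exceedances. The sum of $p(r\mid\la_t)$ over a cycle has conditional mean $\ep u_r(x)$, where $x$ is the starting point. On $\mathcal G$ this is $\ep\{\kappa(b_1)+o(1)\}$ for all but boundedly many cycles. The inequality
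\begin{equation}\label{square}
\Big(\sum_tq_t\Big)^2\le2\sum_tq_t\sum_{s\ge t}q_s\qquad(q_t\ge0)
\end{equation}
and the Markov property bound its conditional second moment by $C\ep^2$. Doob's inequality now gives $A_n=\ep\kappa(b_1)J_n\{1+o_p(1)\}$.
\end{proof}

\subsubsection*{The explosive lower regime}

Put $\omega=\log\rho_1$, $U_t=\log(\la_t/r)$ and $I=(\omega-L,\omega]$. Let $I_r$ be $I$ enlarged by $\ep\log^2r$ at each end. Write $U_{t+1}=U_t+\log\rho_i+\Delta_t$, where $i$ is the regime selected by $Y_t$. In both regimes,
\[U_{t+1}\equiv U_t+\omega+\Delta_t\pmod L.\]
Let $\xi_t=(Y_t-\la_t)/\la_t^{1/2}$. For $U_t\in I_r$, each conditional exponential moment of $|\xi_t|$ is bounded, and
\[|\Delta_t|\le C\ep(1+|\xi_t|),\qquad\Delta_t=\ep(b_i/\rho_i)e^{-U_t/2}\xi_t+O\{\ep^2(1+\xi_t^2)\}.\]
The regime disagrees with the sign of $U_t$ only if $|\xi_t|\ge c|U_t|/\ep$. Define the $L$-periodic function $\sigma^2$ to be $(b_1/\rho_1)^2e^{-u}$ on $(\omega-L,0]$ and $(b_2/\rho_2)^2e^{-u}$ on $(0,\omega]$. With $w_t=e^{-2|U_t|/\ep}$, we get for $U_t\in I_r$ and each fixed $K$
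\begin{equation}\label{moments}
\begin{gathered}
|\E_t\Delta_t|\le C\ep^2+C\ep w_t,\qquad\pr_t(\pm\Delta_t\ge K\ep)\ge c_K,\\
|\E_t\Delta_t^2-\ep^2\sigma^2(U_t)|\le C\ep^2(\ep+w_t+1\{U_t\notin I\}).
\end{gathered}
\end{equation}

From a moderate initial value, $U_t$ enters $I_r$ within $O(\log^2r)$ steps with probability tending to one. Indeed $\psi'(0)>1$, so iterating Eq~\eqref{mgf} from $s=-1/r$ gives $\E e^{-\la_t/r}\to0$ for the linear chain at $t=\lceil\log^2r\rceil$. Without an exceedance $\la_t\le Cr$, so an exceedance occurs by then with probability tending to one. On $\mathcal G$, that run of exceedances has bounded length and ends in $I_r$. This initial period adds only $o(1)$ to $A_n$.

On $\mathcal G$ the process does not leave $I_r$ before time $r^3$. We therefore assume $U_1\in I_r$. All test functions below are bounded by powers of $r$, so exits from $I_r$ change expectations by $O(r^{-10})$. We omit these terms.

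\begin{lemma}\label{lem:irr}
Let $\alpha$ be irrational, and let $m/r$ have a finite positive limit. Then, uniformly in $U_1\in I_r$,
\[\E A_{m+1}=m/(Lr)+o(1).\]
Moreover, for every interval $\mathcal J$ of fixed length $\delta$,
\begin{equation}\label{spread}
r^{-1}\E\,\#\{t\le r:U_t\in\mathcal J\}\le C\delta+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Work on $\mathbb R/L\mathbb Z$ with distance $\|\cdot\|$, and let $d(z)$ be the distance from $z$ to $\{0,\omega\}$. Put
\[\nu(f)=\frac1m\sum_{t\le m}\E f(U_t),\qquad\nu^*(f)=\frac1m\sum_{t\le m}\E\big[(w_t+1\{U_t\notin I\})f(U_t)\big].\]
Let $g_{l,z}$ be the wrapped normal density with centre $z$ and standard deviation $l\le1$. Let $\Lambda_{l,z}(u)=l^{-1}e^{-\|u-z\|/l}$. Then $|g_{l,z}^{(i)}|\le Cl^{-i}\Lambda_{l,z}$ for $i\le4$.

Fix $M\ge1$ and put
\[l_0=\ep M^{1/2},\qquad D=\sup_z\nu([z,z+l_0])/l_0\ge1/L.\]
In Steps 1 and 2 the constants $C$ do not depend on $M$, while the $o(\cdot)$ terms may. All bounds are uniform in $z$.

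For $l\ge l_0$ we have $\nu(\Lambda_{l,z})\le CD$. Since $\sigma^2$ is Lipschitz apart from jumps at $0$ and $\omega$,
\begin{equation}\label{freeze}
\nu\big(|\sigma^2-\sigma^2(z)|\Lambda_{l,z}\big)\le CD\big(l+e^{-d(z)/(2l)}\big).
\end{equation}
The event $U_{t+1}\notin I$ forces $|U_t|+\|U_{t+1}-\omega\|\le C\ep(1+|\xi_t|)$. Hence
\[\E_t\big[1\{U_{t+1}\notin I\}e^{\|U_{t+1}-\omega\|/\ep}\big]\le Cw_t.\]
As $\nu(e^{-\|\cdot\|/\ep})\le CDl_0$, the triangle inequality gives
\begin{equation}\label{star}
\nu^*(1)\le CDl_0,\qquad\nu^*(\Lambda_{l,z})\le CD\frac{l_0}le^{-d(z)/l}+\frac1{ml}.
\end{equation}

Let $p_0/q$ be the last continued fraction convergent of $\alpha$ with $q\le r^{1/2}$. Then $q\to\infty$ and $|\alpha-p_0/q|\le\ep/q$. Also, any $q$ consecutive points of an orbit of the rotation by $\omega$ are at least $L/(2q)$ apart. Put $k=\lfloor q^{3/2}\rfloor$, so that $\ep k^{1/2}\to0$.

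\emph{Step 1: from scale $l_0$ to scale $\ep k^{1/2}$.} We have $g_{l,z+\omega}(U_{t+1})=g_{l,z}(U_t+\Delta_t)$. Expand the right side to second order. The remainder has conditional mean $O(\ep^3l^{-3})\Lambda_{l,z}(U_t)$. For $l'^2=l^2+\ep^2\sigma^2(z)$, the heat equation gives
\[g_{l',z}=g_{l,z}+\tfrac12\ep^2\sigma^2(z)g_{l,z}''+O(\ep^4l^{-4})\Lambda_{l',z}.\]
Average over $t$ and use Eqs~\eqref{moments}, \eqref{freeze} and \eqref{star}. For $l\ge l_0$ this gives
\begin{equation}\label{onestep}
|\nu(g_{l,z+\omega})-\nu(g_{l',z})|\le\frac C{ml}+CD\Big(\frac{\ep^2}l+\frac{\ep^3}{l^3}+M^{1/2}\frac{\ep^2}{l^2}e^{-d(z)/(2l)}\Big).
\end{equation}
Apply this for $0\le j<k$ with $z_j=z-j\omega$ and $l_{j+1}^2=l_j^2+\ep^2\sigma^2(z_{j+1})$. Then $l_j^2\asymp(M+j)\ep^2$. The first three error terms sum to at most $CD(\ep k^{1/2}+M^{-1/2})$. The last sums to at most $CDM^{1/2}\Sigma$, where
\[\Sigma=\sum_{j<k}(M+j)^{-1}e^{-d(z_{j+1})/(2l_j)}.\]
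By the spacing of the orbit, the terms with $J\le j<2J$, where $J\ge M$, contribute at most
\[CJ^{-1}(1+J/q)(1+q\ep J^{1/2})\le C(J^{-1/2}+q^{-1}+\ep J^{1/2}).\]
Summing over dyadic $J\le k$, the terms with $j\ge J_0$ contribute at most $CJ_0^{-1/2}+o(1)$. For fixed $J_0$, all but at most two of the earlier terms are $o(1)$. Hence $\Sigma\le2/M+o(1)$, and
\begin{equation}\label{step1}
|\nu(g_{l_0,z})-\nu(g_{l_k,z_k})|\le D\{CM^{-1/2}+o(1)\}.
\end{equation}

\emph{Step 2: the scale $l\asymp\ep k^{1/2}$.} We show that $\nu(g_{l,z})=1/L+o(D)$. Put $\Pi=L/q$ and $\eta=\omega-p_0\Pi$, so that $0<|\eta|\le L\ep/q$.

By Eq~\eqref{onestep}, moving the centre by $\omega$ changes $\nu(g_{l,z})$ by at most $CM^{1/2}D/k$. Moving it by at most $q|\eta|$ changes it by at most $CD\ep/l$. Since $q/k\to0$ and $p_0$ is prime to $q$,
\begin{equation}\label{equal}
\nu(g_{l,z+i\Pi})=\nu(g_{l,z})+o(D)\qquad(0\le i<q).
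\end{equation}
Let $\bar g_z=q^{-1}\sum_{i<q}g_{l,z+i\Pi}$, and let $\bar\sigma^2$ be the mean of $\sigma^2$ over the circle. The average of the values $\sigma^2(z+i\Pi)$ is $\bar\sigma^2+O(1/q)$. The average of the bounds \eqref{freeze} at these points is at most $CD(l+1/q)$. With Eq~\eqref{equal}, this gives
\begin{equation}\label{avg}
\nu\{(\sigma^2-\bar\sigma^2)\bar g_z\}=o(D).
\end{equation}

Put $\theta=2\eta/(\ep^2\bar\sigma^2)$ and
\[\Psi=\theta^{-1}\Big(\int_0^\infty\bar g_{z+y/\theta}\,e^{-y}dy-\frac1L\Big),\qquad\text{so that}\qquad\Psi'=\bar g_z-\int_0^\infty\bar g_{z+y/\theta}\,e^{-y}dy.\]
The function $\Psi$ has period $\Pi$ and mean zero, so $|\Psi|\le\int_0^\Pi|\Psi'|\le2/q$. Let $G$ be the $\Pi$-periodic function with $G(0)=0$ and $G'=2\Psi/(\ep^2\bar\sigma^2)$. Then
\[\eta G'+\tfrac12\ep^2\bar\sigma^2G''=\bar g_z-1/L,\qquad|G'|\le Cr/q,\qquad|G|\le Cr/q^2.\]
Moreover, $\ep^2|G''|$ and $\ep^2l|G'''|$ are bounded by $C$ times a mixture of the functions $\Lambda_{l,\cdot}$.

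Expand $G(U_{t+1})=G(U_t+\eta+\Delta_t)$ to second order and average over $t$. By Eqs~\eqref{moments} and \eqref{star},
\[\big|\nu(\eta G'+\tfrac12\ep^2\sigma^2G'')\big|\le Cq^{-2}+CM^{1/2}D(q^{-1}+\ep/l)=o(D).\]
The quantity inside the absolute value is $\nu(\bar g_z)-1/L+\nu\{(\sigma^2/\bar\sigma^2-1)\Psi'\}$. Its last term is $o(D)$ by Eq~\eqref{avg}. Now Eq~\eqref{equal} proves the claim.

Combining the claim with Eq~\eqref{step1} gives $|\nu(g_{l_0,z})-1/L|\le D\{CM^{-1/2}+o(1)\}$. On the other hand, $D\le C\sup_z\nu(g_{l_0,z})$. So for all sufficiently large $M$,
\begin{equation}\label{closed}
\limsup D\le C,\qquad\limsup\,\sup_z|\nu(g_{\ep\sqrt M,z})-1/L|\le CM^{-1/2}.
\end{equation}
The first bound implies Eq~\eqref{spread}, and also $\sup_z\nu(\Lambda_{\ep,z})\le C$.

\emph{Step 3: the scale $\ep$ at the threshold.} Put $z_j=-j\omega$, $M_j=1+\sum_{i=1}^j\sigma^2(z_i)$ and $f_j=g_{\ep\sqrt{M_j},z_j}$. For fixed $j\ge1$,
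\[\E_tf_{j-1}(U_{t+1})=f_j(U_t)+o(1)\Lambda_{\ep,z_j}(U_t).\]
When $\|U_t-z_j\|/\ep$ is bounded, this is the central limit theorem for $\xi_t$, since $d(z_j)>0$. Otherwise it holds because $\E_tf_{j-1}(U_{t+1})$ and $f_j(U_t)$ are both $O(\ep^{-1}e^{-2\|U_t-z_j\|/\ep})$.

Thus $\nu(f_0)=\nu(f_j)+o(1)$ for each $j$. Letting $j\to\infty$ and using Eq~\eqref{closed} gives $\nu(f_0)\to1/L$. Finally, Stirling's formula gives $rp(r\mid re^u)=f_0(u)+o(1)\Lambda_{\ep,0}(u)$ uniformly on $I_r$.
\end{proof}

\begin{lemma}\label{lem:rat}
Let $\alpha$ be rational. Uniformly in $U_1\in I_r$, we have $\E A_{m+1}\le C(m/r)^{1/2}$ for $m\le r$, and Eq~\eqref{spread} holds. If $n/r\to\infty$ and $n\le2r^2$, then $A_n\to\infty$ in probability.
\end{lemma}

\begin{proof}
Let $q$ be the denominator of $\alpha$ and $\Pi=L/q$. Then $U_t$ is congruent modulo $\Pi$ to $\tilde U_t=U_1+\sum_{s<t}\Delta_s$.

\emph{Upper bounds.} Put $Z_t=\{\Pi/(\pi\ep)\}\sin(\pi\tilde U_t/\Pi)$. Then $w_t\le e^{-2|Z_t|}$, and $|\E_t(Z_{t+1}-Z_t)|\le C\ep+Ce^{-2|Z_t|}$. Define the convex function $f(x)=y-1+e^{-y}$, where $y=(|x|-K)_+$, and put $F_t=\ep f(Z_t)$. For a large fixed $K$ we claim that
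\[\E_t(F_{t+1}-F_t)\ge c\ep e^{-|Z_t|}-C\ep^2.\]
If $|\cos(\pi\tilde U_t/\Pi)|<1/2$, then $e^{-|Z_t|}\le\ep$ and convexity suffices. Otherwise, by Eq~\eqref{moments}, $Z_t$ moves by more than any fixed amount in either direction with probability bounded below. For $|Z_t|\le K$ this proves the claim, since $F_t=0$. For $|Z_t|>K$, the expected excess of $f$ over its tangent is at least $ce^{K-|Z_t|}$, with $c$ independent of $K$. This dominates $Ce^{-2|Z_t|}$ when $K$ is large.

Let $\zeta=\ep m^{1/2}\in[\ep,1]$. Since $F_t\le\ep|Z_t|$, the process $\zeta(1-e^{-F_t/\zeta})$ has drift at least $c\ep e^{-2|Z_t|}-C\ep^2/\zeta$. It takes values in $[0,\zeta]$, so
\begin{equation}\label{window}
\ep\,\E\sum_{t\le m}w_t\le C\ep m^{1/2}.
\end{equation}
As $p(r\mid\la_t)\le C\ep w_t$, the first assertion follows.

Next take a smooth $\Pi$-periodic $F$ with $F''\ge1_{\mathcal J+\Pi\mathbb Z}-C\delta$ and $|F|+|F'|\le C\delta$. The drift of $F(U_t)$ is at least
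\[c\ep^21\{U_t\in\mathcal J\}-C\delta(\ep^2+\ep w_t)-o(\ep^2).\]
Summing over $t\le r$ and using Eq~\eqref{window} gives Eq~\eqref{spread}.

\emph{Lower bound.} Let $R_t$ be the distance from $U_t$ to $\Pi\mathbb Z$. Now let $F$ be the $\Pi$-periodic function given on $[0,\Pi]$ by
\[F(u)=-\cosh\{B(u-\Pi/2)\}-\ep e^{-u/\ep}-\ep e^{-(\Pi-u)/\ep}.\]
It is bounded and Lipschitz uniformly in $r$. Using the same formula outside $[0,\Pi]$ changes its drift by $O(\ep e^{-2R_t/\ep})$.

By Eq~\eqref{moments}, for a large fixed $B$ the first term has drift at most $-\ep^2+C\ep w_t$. Also $\E_te^{\pm\Delta_t/\ep}\ge1+c-Cw_t$. The drift of $F(U_t)$ is therefore at most
\[-\ep^2-c\ep e^{-R_t/\ep}+C\ep e^{-2R_t/\ep}\le-\ep^2+C\ep1\{R_t\le K\ep\}\]
for some $K$. The martingale part of $F(U_t)$ up to time $n$ is $O_p(\ep n^{1/2})$. Hence $\ep\,\#\{t<n-q:R_t\le K\ep\}\to\infty$ in probability.

At each such time there is an $i<q$ for which $U_t+i\omega$ is within $K\ep$ of $L\mathbb Z$. With conditional probability at least $1/2$ we then have $|U_{t+i}|\le C\ep$, and so $p(r\mid\la_{t+i})\ge c\ep$. The martingale law of large numbers, applied to such times at least $q$ apart, gives $A_n\to\infty$.
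\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
For $\rho_1<1$ use Lemma~\ref{lem:stable}. Let $\rho_1\ge1$. Replacing $n$ by $\min(n,2r^2)$ does not change the index, so we may assume $n\le2r^2$. We claim that $A_n\to\tau$ in probability from moderate initial values. For $\rho_1=1$ this follows from Lemma~\ref{lem:critical} and monotonicity in $n$. For rational $\alpha$ it is Lemma~\ref{lem:rat}.

For irrational $\alpha$ and $0<\tau<\infty$, cut the time after entry into $I_r$ into $k$ nearly equal parts. By Lemma~\ref{lem:irr} and Eq~\eqref{square}, the contribution of each part has conditional mean $\tau/k+o(1)$ and conditional second moment at most $2(\tau/k)^2+o(1)$. The total thus differs from $\tau$ by at most $2\tau^2/k+o(1)$ in mean square. Let $k\to\infty$. The cases $\tau=0$ and $\tau=\infty$ follow by monotonicity.

For fixed $j$ we have $p(r+j\mid\la)=\{1+o(1)\}p(r\mid\la)+O(r^{-10})$ uniformly in $\la$. So Lemma~\ref{lem:comp} gives, for every finite nonempty set $\mathcal K$ of integers and moderate initial values,
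\begin{equation}\label{void}
\pr_r(Y_t-r\notin\mathcal K\text{ for all }t<n)\to e^{-\tau|\mathcal K|}.
\end{equation}
Take $\mathcal K=\{0\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

For a candidate $(r',\vartheta')$ write $\la_t'=\tilde\la_t(r',\vartheta')$ and $Q=\sum_{t\le n}(\sqrt{\la_t'}-\sqrt{\la_t})^2$.

\begin{lemma}\label{lem:hell}
With probability tending to one, every maximizer of $\tilde\ell$ has $Q\le C\log(nr)$.
\end{lemma}

\begin{proof}
Let $\ell$ be the log-likelihood at the true intensities. The identity
\[\E_t\big\{(\la_t'/\la_t)^{Y_t/2}e^{-(\la_t'-\la_t)/2}\big\}=\exp\{-\tfrac12(\sqrt{\la_t'}-\sqrt{\la_t})^2\}\]
shows that $\E\exp\{(\tilde\ell-\ell+Q)/2\}=1$ for each fixed candidate.

Put $B=(nr)^2$. By Eq~\eqref{drift}, all $Y_t$ and $\la_t$ with $t\le n$ are at most $B$ with probability tending to one. On this event, thresholds above $B$ are equivalent to $B$, and $\tilde\ell+Q$ is Lipschitz in $\vartheta'\in\mathcal D$ with constant $CnB^2$. Take a union bound over $r'\le B$ and a net of $\mathcal D$ with mesh $1/(nB^2)$. With probability tending to one, $\tilde\ell-\ell+Q\le C\log(nr)$ for all candidates.

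At the true parameter, $|\la_t'-\la_t|\le C\rho^t$. Thus $|\tilde\ell(r,\vartheta)-\ell|\le C\sum_t\rho^t(1+Y_t/\la_t)=O_p(1)$. A maximizer has $\tilde\ell\ge\tilde\ell(r,\vartheta)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $x>0$ satisfy $\Gamma=(a_1-a_2)x+b_1-b_2\ne0$. There are $\delta,c>0$ with the following property. Suppose that $s,t<n$, that $Y_s\le r<Y_t$, and that $(\la_s,Y_s)$ and $(\la_t,Y_t)$ are within $\delta r$ of $(xr,r)$. If $r'\notin[Y_s,Y_t)$, then the times $s,s+1,t,t+1$ contribute at least $cr$ to $Q$.
\end{lemma}

\begin{proof}
Suppose not, with $c$ small in terms of $\delta$. Then $|\la'-\la|\le\delta r$ at all four times. The candidate puts $Y_s$ and $Y_t$ in the same regime, so $|\la'_{s+1}-\la'_{t+1}|\le C\delta r$. The true model gives $|\la_{s+1}-\la_{t+1}|\ge(|\Gamma|-C\delta)r$. For small $\delta$ this is a contradiction.
\end{proof}

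\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{The lower bound.} A sample $y$ has $\pr_j(y)=\pr_{j-1}(y)$ unless $j$ occurs among $y_1,\dots,y_{n-1}$. So the maximum of $\pr_j(y)$ over $r-k\le j\le r$ is attained at $j=r-k$ or at a value that occurs. For any estimator,
\[\sum_{j=r-k}^r\pr_j(\bar r=j)\le\sum_y\max_j\pr_j(y)\le1+\sum_{j=r-k+1}^rH(n,j).\]
By Theorem~\ref{thm:hit}, $\limsup S(n,r)\le1-e^{-\tau}+1/(k+1)$ for every $k$.

\emph{The estimator $\hat r$.} If $r$ does not occur before time $n$, then $r-1$ has the same profile likelihood and $\hat r\ne r$. This settles $\tau=0$.

Let $0<\tau<\infty$. Among $Y_1,\dots,Y_{n-1}$, let $y^-$ be the largest value not exceeding $r$, and $y^+$ the smallest value exceeding $r$. By Eq~\eqref{void}, both are $r+O_p(1)$. On $\mathcal G$ the corresponding intensities are $r+o_p(r)$. Lemma~\ref{lem:pair} applies with $x=1$, since $\Gamma=\rho_1-\rho_2>0$. As $\log(nr)=o(r)$, Lemma~\ref{lem:hell} places every maximizer in $[y^-,y^+)$. The profile likelihood is constant there, so $\hat r=y^-$ with probability tending to one. Its limit law follows from Eq~\eqref{void}.

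Let $\tau=\infty$. If $\rho_1\ge1$, take $x=1$ and $m=\min(n-1,r^2)$. If $\rho_1<1$, take $\eta>0$ with $\log n\ge(\gamma+3\eta)r$, and $m=\lceil e^{(\gamma+2\eta)r}\rceil$. In that case choose $x$ as in Lemma~\ref{lem:stable} with $\Gamma\ne0$, which (A1) allows.

Use the block principle with Eq~\eqref{void} or Lemma~\ref{lem:stable}. With probability tending to one, at least half of the blocks contain a pair as in Lemma~\ref{lem:pair} with $Y_s=r$ and $Y_t=r+1$. Every candidate with $r'\ne r$ then has $Q\ge crn/m$. In both cases $rn/\{m\log(nr)\}\to\infty$, so Lemma~\ref{lem:hell} gives $\pr_r(\hat r=r)\to1$.

Finally, $S(n,r)\ge\min_j\pr_j(\hat r=j)$. If $\tau>0$, any sequence $(n,j)$ with $r/2\le j\le r$ has a subsequence with index at least $\tau$. Hence $\liminf S(n,r)\ge1-e^{-\tau}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coef}}

Let $z_t=(1,\la_t/r,\ep(Y_t-\la_t))^\intercal$, $z_{t,1}=z_t1\{Y_t\le r\}$ and $n_1=n$. If $\rho_1>1$, let $z_{t,2}=z_t1\{Y_t>r\}$ and $n_2=n$. If $\rho_1=1$, let
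\[z_{t,2}=(1,\ep(\la_t-r),\ep(Y_t-r))^\intercal1\{Y_t>r\},\qquad n_2=1+n/r.\]

\begin{lemma}\label{lem:design}
Let $\rho_1\ge1$ and $i\in\{1,2\}$. Then
\[\E\sum_{t<n}(r+\la_t+Y_t)|z_{t,i}|^2\le Crn_i.\]
If $n/r\to\infty$, the smallest eigenvalue of $\sum_{t<n}z_{t,i}z_{t,i}^\intercal$ is at least $cn_i$ with probability tending to one.
\end{lemma}

\begin{proof}
Put $\bar\la=(d_1+b_1r)/(1-a_1)\ge r$. In either regime,
\[(\la_{t+1}-\bar\la)_+\le\rho(\la_t-\bar\la)_++CY_t1\{Y_t-\la_t>c(\la_t\vee r)\}.\]
So the $L_3$-norm of $(\la_t-\bar\la)_+$ is $O(e^{-cr})$ uniformly in $t$. This proves the moment bound except when $\rho_1=1$ and $i=2$.

In that case $\bar\la=r+O(1)$. By Eqs~\eqref{tilt} and \eqref{over}, the $t$th term has mean at most $Cr\E V(\la_t)+O(e^{-cr})$. By Eq~\eqref{cycle}, $\E\sum_{t<n}V(\la_t)\le C(1+\E J_n)$. Eq~\eqref{balance} and Chernoff's bound give $\E_t\la_{t+1}\le\la_t+d_1+1-cr\bar p(\la_t)$. Hence $\E J_n\le Cn/r$, which completes the moment bound.

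By the block principle, it suffices to prove the eigenvalue bound for $n\le2r^2$ from moderate initial values.

Let $\rho_1>1$. In $I_r$ and on $\mathcal G$, runs of either regime have bounded length. So each regime occupies a fraction at least $c$ of the time. Apply Eq~\eqref{spread} to successive stretches of length $r$. Each interval of length $\delta$ then holds a fraction at most $C\delta+o_p(1)$ of the $U_t$. For small $\delta$, each of the sets $\{t:U_t<-\delta\}$ and $\{t:U_t>\delta\}$ therefore has at least $cn$ elements, and the empirical variance of $\la_t/r$ over it is at least $c$. On $\mathcal G$ these sets lie in the respective regimes. The third coordinate of $z_t$ is a martingale difference with conditional variance $\la_t/r\ge c$. Over either set its squares sum to at least $cn$, and its products with the other coordinates sum to $o_p(n)$. The bound follows.

Let $\rho_1=1$. By Eq~\eqref{J}, there are at least $cn/r$ complete cycles starting from $\rho_2r+O(r^{2/3})$. By the martingale law of large numbers, it is enough to find events of conditional probability at least $c$ in each such cycle that give the required contributions.

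For the linear chain from such a start, $\la_{1+\lfloor rs\rfloor}/r$ converges weakly to the solution of $dZ=d_1ds+b_1Z^{1/2}dB$ with $Z_0=\rho_2$. This is the standard diffusion approximation \citep[Section 7.4]{Ethier}: the increments have mean $d_1/r$, variance $b_1^2Z/r$, and fourth moment $O(r^{-2})$ on compact sets. For small fixed $s_0$, the cycle thus outlasts $s_0r$ steps with probability at least $1/2$. Over these steps,
\[\frac1r\sum z_tz_t^\intercal\ \xrightarrow{d}\ \int_0^{s_0}\begin{pmatrix}1&Z&0\\Z&Z^2&0\\0&0&Z\end{pmatrix}ds.\]
The limit is almost surely positive definite because $Z$ is not constant. This settles $i=1$.

For $i=2$, choose $K$ in Eq~\eqref{entry} so that the cycle reaches $X\in[-K,-K/2]$ with probability at least $1/2$. From there, the Gaussian limit can survive one step and stop at the next, with $(X,X+\xi)$ having a positive density on $\{x<-K,\ y>0\}$. Fix three small closed discs in this region such that no line meets all three. The cycle ends with $\ep(\la_t-r,Y_t-r)$ in any given one of them with probability at least $c$. Three points, one from each disc, contribute a matrix with smallest eigenvalue at least $c$.
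\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
For coefficients $\vartheta'$ and the true threshold, let $\Phi_{s,t}$ be the product of the coefficients $a_i'$ selected by $Y_{s+1},\dots,Y_{t-1}$.

\emph{Part 1.} Let $\la_t'$ be the intensities under $\vartheta_h$, computed from the same counts and the same $\la_1$. With sums over the exceedances $s<t$,
\[\la_t'-\la_t=\sum_s\Phi_{s,t}\zeta_s,\qquad\la_t'\ge cr\sum_s\Phi_{s,t}.\]
Here $\zeta_s=h$ if $\rho_1>1$, and $\zeta_s=-h(Y_s-r)/r$ if $\rho_1=1$. The Kullback--Leibler divergence between Poisson laws with means $\la$ and $\la'$ is at most $(\la'-\la)^2/\la'$. By the Cauchy--Schwarz inequality,
\[\mathrm{KL}(\pr_{r,0},\pr_{r,h})\le\frac Cr\,\E\sum_{s<n}\zeta_s^21\{Y_s>r\}.\]
This is at most $Ch^2n/r$ if $\rho_1>1$. If $\rho_1=1$, it is at most $Ch^2(n+r)/r^3$ by Lemma~\ref{lem:design}.

Take $h=2cv$ with $c$ small. By Pinsker's inequality, the two laws are within $1/2$ in total variation. An estimate cannot be at distance less than $cv$ from both intercepts, so one of the two error probabilities is at least $1/4$.

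\emph{Part 2.} Write $\vartheta$ for $\vartheta_h$. Since $\mathcal D$ is compact, we may assume $v\to0$. The index is then $\infty$, and by Theorem~\ref{thm:threshold} we may assume $\hat r=r$.

For a candidate $\vartheta'$, put $e_t=\tilde\la_t(r,\vartheta')-\la_t$, and let $(\delta_d,\delta_a,\delta_b)$ be its error in regime $i$. Define
\[\beta_i=(\delta_d,\ r(\delta_a+\delta_b),\ r^{1/2}\delta_b)^\intercal,\]
except that for $\rho_1=1$ we take
\[\beta_2=(\delta_d+r\delta_a+r\delta_b,\ r^{1/2}\delta_a,\ r^{1/2}\delta_b)^\intercal.\]
If $Y_t$ selects regime $i$, then $e_{t+1}=a_i'e_t+\beta_i^\intercal z_{t,i}$. Put $R^2=\sum_in_i|\beta_i|^2$. By Lemma~\ref{lem:design}, with probability tending to one, $\sum_te_t^2\ge cR^2$ for all candidates. Solving the recursion gives, uniformly in $\vartheta'$,
\[\sum_t(Y_t-\la_t)e_t=\sum_i\beta_i^\intercal M_i+O_p(r^{1/2}),\qquad M_i=\sum_t(Y_t-\la_t)\sum_{s<t}\Phi_{s,t}z_{s,i}.\]
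The error term comes from the initial value.

The martingale $M_i$ depends on $\vartheta'$ only through $(a_1',a_2')\in[0,\rho]^2$. Its supremum over this square is at most $C$ times the integral of $|M_i|+|\partial_1M_i|+|\partial_2M_i|+|\partial_1\partial_2M_i|$. The weights $\Phi_{s,t}$ and their derivatives decay geometrically in $t-s$. By Eq~\eqref{drift}, $\E(\la_t\mid\mathcal F_s)\le C(r+\la_s+Y_s)$. By Lemma~\ref{lem:design}, each of the four martingales thus has second moment at most $Crn_i$. Hence $\sup|M_i|=O_p\{(rn_i)^{1/2}\}$.

Comparing the sums of squares at $\check\vartheta$ and $\vartheta$ now gives $cR^2\le O_p(r^{1/2})(1+R)$. So $R=O_p(r^{1/2})$ and $|\beta_i|=O_p\{(r/n_i)^{1/2}\}$. The error in regime $i$ is at most $C|\beta_i|=O_p\{(r/n)^{1/2}\}$, except in the upper regime of a critical model. There it is at most $Cr^{1/2}|\beta_2|=O_p\{(r^3/n)^{1/2}\}$.
\end{proof}

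\end{document}
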